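# Asymptotically Full-Length Virtual Arrays for MIMO Radar in the Presence of Single-Bounce Multipath from Parallel Flat Reflectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple-input multiple-output (MIMO) radar with $M_t$ transmitters and $M_r$ receivers can synthesize a uniform virtual array of $M_tM_r$ elements. Reflections from roads and guardrails invalidate this array and bias direction-of-arrival (DOA) estimation. This paper determines asymptotically how much of the virtual array can be restored by the choice of antenna positions. We consider a narrowband, far-field model of one range-Doppler cell, with arbitrarily many scatterers and single-bounce multipath from a fixed number of flat reflectors perpendicular to the array axis. The direct-path signal is to be recovered up to two unidentifiable spectral lines per reflector. If either physical array is symmetric, at most $M_tM_r/2+1$ virtual elements can be restored, or about $2M_tM_r/3$ when the two indirect paths are known to have equal coefficients. For one known reflector, a closed-form array restores $M_tM_r/2$ elements. The main result is that asymmetric arrays restore $(1-o(1))M_tM_r$ elements, with noise amplification tending to one, as $M_t$ and $M_r$ grow at comparable rates. The estimator knows neither the reflector positions nor the reflection coefficients. For a single target, the Cramér-Rao bound of these arrays approaches the multipath-free bound outside a vanishing fraction of directions. The main result is asymptotic and requires very large arrays.

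## I. Introduction

Automotive radars must provide high angular resolution with few antennas. MIMO radars do so through the virtual array: a transmitter at position $t$ and a receiver at position $r$ act as one sensor at $t+r$ [2], [3]. This equivalence requires the wave to leave and return along the same direction. Near a road, a guardrail, or a tunnel wall, part of the echo is reflected on only one leg of its round trip, and the equivalence fails [4].

Levy-Israel, Bilik, and Tabrikian [1] quantified the resulting degradation by the misspecified Cramér-Rao bound (MCRB). They showed that an estimator which ignores the multipath reaches an error floor at high signal-to-noise ratio. They also gave three reasons against modeling the multipath: its geometry is unknown, joint estimation is costly, and additional parameters can reduce accuracy. They proposed array geometry design in the presence of multipath as a subject for further work.

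Several methods estimate the indirect paths together with the targets, using sparsity or regularization [5], [6]. The influence of the physical antenna positions on multipath was demonstrated in [7]. In [8], sparse arrays were optimized numerically for low sidelobes in the plane of departure and arrival angles. In acoustics, the dependence of single scattering on $t+r$ has been used to filter it from multiple scattering [9]. To the best of our knowledge, the basic design question has remained open: how long a virtual array can be freed of multipath for all scenes, and at what cost in noise?

This work answers the question asymptotically for single-bounce multipath from flat reflectors perpendicular to the array axis. This geometry covers the road for a vertical array and the guardrails for a horizontal array. The direct paths of any scene depend on $t+r$. All single-bounce paths from one such reflector depend, after demodulation, on $t-r$. Array design therefore becomes a problem on the sums and differences of two sets of integers.

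The main contributions are as follows. In each, recovery is up to two spectral lines per reflector, which no array can identify.

1. If either physical array is symmetric, as in the conventional design of [1], one reflector costs about half of the virtual array or more. It costs about a third or more when the two indirect paths have equal coefficients. For one known reflector, a closed-form array attains the first bound to within one element.
2. This loss can be avoided. For any fixed number of reflectors at unknown positions, there are large arrays that retain a fraction $1-o(1)$ of the virtual elements. The estimator output has the white noise of a multipath-free array, up to a vanishing perturbation. No sparsity, separation, or bound on the multipath power is assumed.
3. These arrays asymptotically retain the number of identifiable targets. For a single target, they also retain the Cramér-Rao bound (CRB) outside a vanishing fraction of directions.

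The construction draws on additive combinatorics. Haight [10] and Ruzsa [12] constructed sets with few sums whose differences cover a cyclic group or an interval, and Ruzsa [11] constructed sets with few sums and almost all differences distinct. After a sign change, the radar problem requires both properties at once. It also requires enough redundancy to estimate the multipath stably. We use Singer's difference sets [13] and the digit concatenation of [12, Lemma 3.4]. The treatment of unknown reflector positions uses the observation of Chen, Kane, Price, and Song [14] that a short exponential sum can be estimated without resolving its frequencies.

Throughout the paper, $j=\sqrt{-1}$, intervals of positions contain integers only, and $\mathcal A\pm\mathcal B=\{a\pm b: a\in\mathcal A,\ b\in\mathcal B\}$. A set $\mathcal A$ is symmetric if $\mathcal A=c-\mathcal A$ for some $c$. The Euclidean norm and inner product on a finite set $\Sigma$ are $\|\cdot\|_\Sigma$ and $\langle\cdot,\cdot\rangle_\Sigma$.

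Section II formulates the problem. Section III derives the attainable virtual array length, and Section IV evaluates the consequences for DOA estimation. Section V discusses the scope of the results, and Section VI concludes. The longer proofs appear in the appendices.

## II. Problem Formulation

Consider a colocated MIMO radar with orthogonal waveforms. Its transmitters and receivers lie along one axis, at positions $\mathcal T,\mathcal R\subset\mathbb Z$ in half-wavelength units, with $|\mathcal T|=M_t$ and $|\mathcal R|=M_r$. A pair $(t,r)\in\mathcal T\times\mathcal R$ is called a channel.

There are $L$ flat reflectors perpendicular to the axis. Reflector $l$ crosses the axis at coordinate $z_l$. Consider a scatterer at range $\rho_d$ and angle $\theta$, whose mirror image is at range $\rho_i$ and angle $\psi$. Then

$$
\rho_d\sin\theta+\rho_i\sin\psi=2z_l. \tag{1}
$$

As in [1], we consider narrowband, far-field paths that fall in one range-Doppler cell. We replace both ranges in (1) by the range $\rho$ of the cell, while the carrier phases remain in the complex path coefficients. The spatial frequencies $u=\pi\sin\theta$ and $v=\pi\sin\psi$ then satisfy

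$$
u+v=c_l\triangleq 2\pi z_l/\rho. \tag{2}
$$

For $K$ scatterers, the matched-filter output in channel $(t,r)$ is

$$
X(t,r)=\sum_{p=1}^K\alpha_pe^{ju_p(t+r)}+\sum_{l=1}^L\sum_{p=1}^K\Big(\beta_{lp}e^{j(u_pt+v_{lp}r)}+\beta'_{lp}e^{j(v_{lp}t+u_pr)}\Big)+W(t,r), \tag{3}
$$

where $v_{lp}=c_l-u_p$ and the $W(t,r)$ are independent $\mathcal{CN}(0,\sigma^2)$ variables with known $\sigma$. The spatial model of [1] is the case $K=L=1$ with $\beta=\beta'$. Following [5], we allow $\beta\ne\beta'$ unless stated otherwise.

Let $w_l=e^{jc_l/2}$. If $u+v=c_l$, then $e^{j(ut+vr)}=w_l^{t+r}e^{j(u-v)(t-r)/2}$. Therefore, (3) can be written as

$$
X(t,r)=F(t+r)+\sum_{l=1}^Lw_l^{\,t+r}g_l(t-r)+W(t,r), \tag{4}
$$

where

$$
F(s)=\sum_p\alpha_pe^{ju_ps},\qquad g_l(d)=\sum_p\Big(\beta_{lp}e^{j(u_p-c_l/2)d}+\beta'_{lp}e^{-j(u_p-c_l/2)d}\Big).
$$

The function $F$ is the signal that the virtual array would measure without multipath.

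We place no bound on $K$, so distributed targets and clutter are included. Exponentials with frequencies in any open interval span all functions on a finite set of integers. Accordingly, all results below concern (4) with arbitrary functions $F,g_1,\dots,g_L$ and $|w_l|=1$. The restriction $\beta=\beta'$ corresponds to arbitrary even functions $g_l$. Requiring $|\beta|,|\beta'|<|\alpha|$ would remove no ambiguity, since the same strong direct paths can be added to two scenes that produce equal data.

One ambiguity is present for every array. The integers $t+r$ and $t-r$ have the same parity. Hence, a function $g_l$ that depends only on parity cannot be distinguished from a direct-path signal in

$$
\mathcal S=\operatorname{span}\{s\mapsto w_l^s,\ s\mapsto(-w_l)^s:\ 1\le l\le L\}. \tag{5}
$$

The frequency $c_l/2$ belongs to a scatterer lying on reflector $l$, which coincides with its own image. We call $c_l/2$ and its alias $c_l/2+\pi$ the *surface directions*.

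**Definition.** An array *restores $N$ virtual elements* if $\mathcal T+\mathcal R$ contains $N$ consecutive integers on which the noise-free data always determine $F$ up to an element of $\mathcal S$.

The restored elements form a uniform linear array (ULA). The goal is to find the largest $N$, and the noise with which these elements can be recovered.

## III. Virtual Array Length Derivation

### A. Upper Bounds

**Theorem 1.** *Let $L=1$ with $w_1$ known. If an array restores $N$ virtual elements, then*

$$
N+|\mathcal T-\mathcal R|\le M_tM_r+2. \tag{6}
$$

*Consequently, $N+(NM_tM_r)^{1/3}\le M_tM_r+2$. If $\mathcal T$ or $\mathcal R$ is symmetric, then*

$$
N\le M_tM_r/2+1. \tag{7}
$$

*If recovery is required only for even $g_1$, and $\mathcal T$ or $\mathcal R$ is symmetric, then $N\le\frac23(M_tM_r+2)$.*

*Proof.* We use the connectedness argument familiar from two-way additive layouts in statistics. Form a bipartite graph with one vertex for each sum $s\in\mathcal T+\mathcal R$ and one for each difference $d\in\mathcal T-\mathcal R$. Each channel is an edge joining its sum to its difference.

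Choose a connected component. Set $F(s)=w_1^s$ and $g_1(d)=-1$ on its vertices, and set both to zero elsewhere. The noise-free data vanish. Thus, on the $N$ restored positions, $w_1^{-s}F(s)$ depends only on the parity of $s$. It follows that these positions lie in at most two components.

Every component contains a sum vertex, so there are at most $2+|\mathcal T+\mathcal R|-N$ components. The number of edges is at least the number of vertices minus the number of components, which gives (6).

Ruzsa's sum-difference inequality [15, Ch. 2] states that $|\mathcal T-\mathcal R|^3\ge|\mathcal T+\mathcal R||\mathcal T||\mathcal R|$. This gives the second claim. If one array is symmetric, then $|\mathcal T-\mathcal R|=|\mathcal T+\mathcal R|\ge N$, which gives (7).

For even $g_1$, merge the difference vertices $d$ and $-d$. The same argument yields $N+\frac12|\mathcal T-\mathcal R|\le M_tM_r+2$, and the last claim follows. ∎

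### B. A Closed-Form Array

The bound (7) is attained to within one element.

**Theorem 2.** *Let $L=1$ with $w_1$ known, $M_t\ge3$, and $M_r=2\mu$ for an integer $\mu\ge2$. The array*

$$
\mathcal T=\{0,\mu,2\mu,\dots,(M_t-2)\mu\}\cup\{1\},\qquad \mathcal R=\{0,1,\dots,2\mu-1\} \tag{8}
$$

*restores $N=M_tM_r/2$ virtual elements. A linear estimator computes them in $O(N)$ operations, with noise variance at most $(M_t+M_r)\sigma^2$ per element.*

*Proof.* Let $\tilde X(t,r)=w_1^{-t-r}X(t,r)$. Set $f(0)=f(1)=0$ and

$$
\begin{aligned}
f(s+2)&=f(s)+\tilde X(1,s+1)-\tilde X(0,s), && 0\le s\le2\mu-3,\\
f(s+2\mu)&=f(s)+\tilde X(t+\mu,r+\mu)-\tilde X(t,r), && 0\le s<N-2\mu,
\end{aligned}
$$

where $t=\mu\lfloor s/\mu\rfloor$ and $r=s-t$. All these channels belong to (8).

The two channels in each step have equal differences, so $g_1$ cancels. Without noise, $w_1^sf(s)-F(s)$ is therefore an element of $\mathcal S$.

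Each value is reached in at most $\mu-1+(M_t-1)/2$ steps. The sums increase along these steps, so each channel enters at most once with each sign. The noise in $f(s)$ is thus a sum of at most $M_t+M_r$ independent terms of variance $\sigma^2$. ∎

### C. Arrays of Asymptotically Full Length

The following theorem is the main result. It shows that the loss of half of the elements, the noise amplification, and the need to know the reflector positions can all be avoided in large arrays.

**Theorem 3.** *For every $L\ge1$ there is $M_0(L)$ with the following property. Let $M\ge M_0(L)$, $M\le M_t,M_r\le M^2$, and*

$$
\epsilon=\exp\Big(-\tfrac1{20}\sqrt{(\ln M)/L}\Big). \tag{9}
$$

*There exist an array with at most $M_t$ transmitters and $M_r$ receivers, an integer*

$$
N\ge(1-\epsilon)M_tM_r,
$$

*channels $(t_s,r_s)$ with $t_s+r_s=s$ for $0\le s<N$, and an estimator $\hat F$ that uses only the data, the array, $L$, and $\sigma$, such that the following hold.*

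*(a) The set $\mathcal T+\mathcal R$ lies in an interval of length at most $(1+\epsilon)N$.*

*(b) For all $F$, $g_l$, and $w_l$ in (4), there is a nonrandom $Z\in\mathcal S$ such that, with probability at least $1-1/N$,*

$$
\max_{0\le s<N}\big|\hat F(s)-F(s)-Z(s)-W(t_s,r_s)\big|\le\epsilon\sigma. \tag{10}
$$

*For $\sigma=0$, $\hat F=F+Z$ exactly.*

The samples $F(s)+W(t_s,r_s)$ are the data of a multipath-free ULA in white noise. Thus, apart from the surface directions, the estimator reproduces these data to within a vanishing fraction of the noise level, however strong the multipath is. Since $N\le M_tM_r$ for every array, the length is asymptotically optimal. By (a), it is obtained with asymptotically no additional aperture.

The proof has three steps.

1. A main array covers $N$ consecutive sums with almost no repetition, while each difference that it uses occurs in at least $2^k$ channels, with $k$ large. The multipath in the channels $(t_s,r_s)$ then involves only about $2^{-k}N$ or fewer values of each $g_l$.
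2. Because each difference occurs so often, a small subarray still contains every such difference many times. Shifted copies of this subarray can be added at negligible cost. They provide pairs of channels with equal sums, whose subtraction cancels $F$.
3. What remains in these pairs is a sum of $L$ exponentials. Fitting it gives the change in the multipath between two differences. Adding these changes along short chains gives the multipath in every channel $(t_s,r_s)$.

Appendix A constructs the arrays, Appendix B provides the estimates for exponential sums, and Appendix C completes the proof.

## IV. DOA Performance Evaluation

### A. Identifiability and CRB

Let $\mathbf a(u),\mathbf b(u)\in\mathbb C^N$ be the unit vectors proportional to $[e^{jus}]_s$ and $[(s-\frac{N-1}2)e^{jus}]_s$, $0\le s<N$. They are orthogonal. Let $\mathbf{CRB}_0$ denote the CRB on the target frequencies and complex amplitudes for a multipath-free ULA of $N$ elements. For one target, its frequency entry is $6\sigma^2/(|\alpha|^2N(N^2-1))$.

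**Theorem 4.** *Consider the array of Theorem 3. Let $F$ consist of $K$ targets with distinct frequencies and nonzero amplitudes, and let the functions $g_l$ be arbitrary.*

*(a) Suppose that $\sigma=0$, $K\le N/2-2L$, and no target lies in a surface direction. Then Prony's method applied to $\hat F$ returns all target frequencies and amplitudes exactly. It returns at most $2L$ further lines, all in surface directions.*

*(b) For every $w_1,\dots,w_L$ there is a set $\mathcal U\subset[-\pi,\pi)$ of measure at most $2\pi\epsilon$ with the following property. Suppose that $\sigma>0$, no target frequency lies in $\mathcal U$, and the Gram matrix of the $2K$ vectors $\mathbf a(u_p),\mathbf b(u_p)$ has smallest eigenvalue $\eta>K\epsilon$. Then the CRB on the target parameters, with all $w_l$ and $g_l$ unknown, satisfies*

$$
\mathbf{CRB}\preceq(1-K\epsilon/\eta)^{-1}\,\mathbf{CRB}_0. \tag{11}
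$$

*For $K=1$, $\eta=1$.*

The proof appears in Appendix D. A multipath-free ULA of $M_tM_r$ elements identifies $\lfloor M_tM_r/2\rfloor$ targets from one snapshot in the worst case. Part (a) asymptotically retains this number, with no counterpart of the MCRB bias term of [1]. Part (b) shows that, for most directions, the additional multipath parameters have an asymptotically negligible effect on the CRB.

### B. Automotive Array Sizes

The radar evaluated in [1] has, up to translations, $\mathcal T=\{0,4,8\}$ and $\mathcal R=\{0,1,2,3\}$. Its twelve differences are distinct. In model (4), the multipath from one reflector can therefore reproduce any data matrix. The same holds for this conventional layout at every size.

For $M_t=12$ and $M_r=16$, Theorem 2 gives

$$
\mathcal T=\{0,1,8,16,\dots,80\},\qquad\mathcal R=\{0,1,\dots,15\}.
$$

With a known mounting height, this array restores 96 virtual elements above a flat road. The bound (7) is 97. In comparison, two half-wavelength ULAs with these numbers of antennas have only 27 distinct sums.

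## V. Discussion

The results address the three objections in [1] to modeling the multipath. The reflector positions need not be known. The targets and the multipath are not estimated jointly, since each least-squares fit in the estimator involves only $L$ frequencies, for any number of scatterers. If the reflector positions are known, these fits are linear. Finally, Theorem 4 bounds the cost of the additional parameters.

Theorem 3 is an asymptotic limit. Its threshold $M_0(L)$ is far beyond automotive array sizes, and $\epsilon$ decreases slowly. Theorem 2 applies at practical sizes, but needs the reflector position and amplifies the noise. The exact order of the smallest possible loss is not determined here. For one reflector, the lost fraction lies between order $(M_tM_r)^{-1/3}$, from Theorem 1, and $\epsilon$.

The term $Z$ in (10) can be as strong as the multipath, although it is confined to the surface directions. A target close to such a direction must still be separated from it, and (11) makes no claim for directions in $\mathcal U$. In particular, the results do not promise multipath-free accuracy at long ranges, where a target and its image share one beam.

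A path reflected by the same plane on both legs has equal departure and arrival angles. It can be included in $F$, where it appears as an image behind the reflector. For a single reflector, (4) therefore covers all four propagation paths. Paths that involve two different reflectors are not covered. Neither are rough, curved, or tilted surfaces, or the error of the range approximation leading to (2).

## VI. Conclusion

This work studied how much of a MIMO virtual array can be recovered, for arbitrary scenes, under single-bounce multipath from flat reflectors perpendicular to the array axis. Symmetric arrays lose a constant fraction of their virtual elements. For a fixed number of reflectors, suitably chosen large arrays lose only a vanishing fraction, apart from the unidentifiable surface directions. They do so with vanishing additional noise and without knowledge of the reflector positions. Finding arrays of practical size that exceed the bound for symmetric arrays with low noise amplification remains open.

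## Appendix A: Construction of the Main Array and the Subarray

Let $q\ge3$ be a prime, let $k\ge1$ and $m_t,m_r\ge q$ be integers, and define

$$
n=q^2+q+1,\qquad B=2qn,\qquad \tau=(q+2)(2q+2),\qquad N=B^km_tm_r.
$$

Since $(q+2)^2\le(1+3/q)n$,

$$
\tau(q+2)\le(1+3/q)(1+1/q)B\le e^{4/q}B. \tag{12}
$$

**Lemma 1.** *There are sets $\mathcal T_0,\mathcal R_0\subset[-N,N]$ and channels $(t_s,r_s)\in\mathcal T_0\times\mathcal R_0$ with $t_s+r_s=s$, $0\le s<N$, that have the following properties. Write $d_s=t_s-r_s$ and $\mathcal D=\{d_s:0\le s<N\}$.*

*(a) $|\mathcal T_0|\le\tau^km_t$ and $|\mathcal R_0|\le(q+2)^km_r$. The set $\mathcal T_0+\mathcal R_0$ lies in an interval of length $N+3B^k$.*

*(b) Every $d\in\mathcal D$ is the difference of at least $2^k$ channels in $\mathcal T_0\times\mathcal R_0$.*

*(c) There is a set $\mathcal H\subset[-N/q,N/q]$, with $0\in\mathcal H$ and $|\mathcal H|\le5kB+2\log_2N+2$, such that any two elements of $\mathcal D$ of equal parity are joined by a chain in $\mathcal D$ of at most $k+2q+\log_2N$ steps. Each step has the form $d\to d+2h$ with $h\in\mathcal H\setminus\{0\}$.*

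*Proof.* By Singer's theorem [13], there is a set of $q+1$ residues modulo $n$ whose differences give every nonzero residue. Translate it to contain $0$, represent it in $[0,n-1]$, and adjoin the integer $n$. The resulting set $\mathcal A\subset[0,n]$ has $q+2$ elements. Every residue, including zero, is of the form $a-b$ with distinct $a,b\in\mathcal A$.

Define

$$
\mathcal T_1=\mathcal A+n\{-1,0,\dots,2q\},\qquad\mathcal R_1=-\mathcal A.
$$

For each digit $e\in[0,B-1]$, fix distinct $a,b\in\mathcal A$ with $a-b\equiv e\pmod n$. Then $m=(e-a+b)/n$ lies in $[-1,2q]$, and

$$
(t(e),r(e))=(a+nm,\,-b)\in\mathcal T_1\times\mathcal R_1
$$

has sum $e$. The swapped pair $(b+nm,-a)$ also lies in $\mathcal T_1\times\mathcal R_1$ and has the same difference. The set $\mathcal D_1$ of the differences $t(e)-r(e)$ lies in $[-n,B+2n]$, so its diameter is at most $2B$.

Now define

$$
\mathcal T_0=\sum_{i=0}^{k-1}B^i\mathcal T_1+B^k[0,m_t-1],\qquad
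\mathcal R_0=\sum_{i=0}^{k-1}B^i\mathcal R_1+B^km_t[0,m_r-1],
$$

where a number multiplying a set denotes dilation. Every $s\in[0,N-1]$ has a unique expansion $s=\sum_{i<k}B^ie_i+B^k(x+m_ty)$ with digits $e_i$, $0\le x<m_t$, and $0\le y<m_r$. Set

$$
t_s=\sum_{i<k}B^it(e_i)+B^kx,\qquad r_s=\sum_{i<k}B^ir(e_i)+B^km_ty.
$$

(a) The cardinality bounds are immediate. Since $\mathcal T_1\subset[-n,B+n]$ and $\mathcal R_1\subset[-n,0]$,

$$
\mathcal T_0\subset[-B^k,(m_t+1)B^k],\qquad \mathcal R_0\subset[-B^k,m_t(m_r-1)B^k].
$$

This gives the claims on the positions.

(b) Swapping any subset of the $k$ digit pairs preserves $d_s$. The swap in position $i$ changes $t_s$ by $B^i\gamma_i$, where $0<|\gamma_i|\le n<B$. If two different subsets gave the same channel, then $\sum_i\chi_iB^i\gamma_i=0$ for some nonzero vector $\chi\in\{0,\pm1\}^k$. At the smallest $i$ with $\chi_i\ne0$, $B$ would divide $\gamma_i$, which is impossible.

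(c) The values $x-m_ty$ fill an interval $\mathcal I$ of $m_tm_r$ integers. Therefore,

$$
\mathcal D=\Big\{\sum_{i=0}^kB^i\delta_i:\ \delta_0,\dots,\delta_{k-1}\in\mathcal D_1,\ \delta_k\in\mathcal I\Big\}.
$$

Let $\mathcal H$ consist of the integers $h$ for which either

- $2h=B^ie$, with $0\le i<k$ and an integer $|e|\le2B$, or
- $2h=\pm B^k2^i$, with $1\le2^i\le m_tm_r/q$.

The stated bounds on $\mathcal H$ follow.

Fix expansions of two elements of $\mathcal D$ of equal parity. Since $B$ is even, their coordinates $\delta_0$ have equal parity. Each of $\delta_0,\dots,\delta_{k-1}$ can thus be changed to its final value in at most one step. Then move $\delta_k$ monotonically to its final value. The largest allowed power of two exceeds $m_tm_r/(2q)$, so it is needed at most $2q$ times. Each smaller power is needed at most once. All intermediate points lie in $\mathcal D$. ∎

**Lemma 2.** *If $N\exp(-2^{k/2}/8)<1/2$, there are subsets $\mathcal T'\subset\mathcal T_0$ and $\mathcal R'\subset\mathcal R_0$, each of relative size at most $4\cdot2^{-k/4}$, such that every $d\in\mathcal D$ is the difference of at least $2^{k/2}/2$ channels in $\mathcal T'\times\mathcal R'$.*

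*Proof.* Retain each transmitter and each receiver independently with probability $2^{-k/4}$. By Markov's inequality, each size bound fails with probability at most $1/4$.

Distinct channels with the same difference share no transmitter and no receiver. Among the $2^k$ channels of Lemma 1(b), the number retained is therefore binomial with mean $2^{k/2}$. By the Chernoff bound, it is below half of its mean with probability at most $\exp(-2^{k/2}/8)$. Since $|\mathcal D|\le N$, the total failure probability is less than one. ∎

## Appendix B: Estimates for Exponential Sums

Let $\mathcal E_\nu$ be the set of functions $f(x)=\sum_{i=1}^\nu\gamma_i\zeta_i^x$ on $\mathbb Z$, with $\gamma_i\in\mathbb C$ and $|\zeta_i|=1$. This set is invariant under the substitutions $x\mapsto x_0+hx$ with integers $x_0,h$. Part (a) below is a discrete form of the growth and sampling estimates in [14]. A proof is included for completeness.

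**Lemma 3.** *There is a constant $C$, depending only on $\nu$, such that the following hold for every integer $Y\ge C$.*

*(a) There is a set $\mathcal J\subset[0,Y]$ with $|\mathcal J|\le C\ln Y$ such that, for all $f\in\mathcal E_\nu$ and $x\in\mathbb Z$,*

$$
|f(x)|\le C(1+|x|/Y)^{\nu-1}\max_{y\in\mathcal J}|f(y)|. \tag{13}
$$

*(b) Let $\Sigma$ be a subset of $Y+1$ consecutive integers, and let $\xi(x)$, $x\in\Sigma$, be independent $\mathcal{CN}(0,1)$ variables. With probability at least $1-Y^{-3}$, every $f\in\mathcal E_\nu$ satisfies*

$$
|\langle\xi,f\rangle_\Sigma|\le C\sqrt{\ln Y}\,\|f\|_\Sigma.
$$

*Proof.* The constant $C$ may increase from line to line.

*Finite approximation.* Warren's theorem [16], in the form given in [17], states that $m\ge v$ real polynomials of degree at most $\Delta$ in $v$ variables realize at most $(8e\Delta m/v)^v$ sign patterns in $\{-,0,+\}^m$. Apply it to

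$$
\operatorname{Re}f(x)-i/Y,\qquad\operatorname{Im}f(x)-i/Y,\qquad x\in[0,Y],\quad i\in[-Y,Y].
$$

These are $O(Y^2)$ polynomials of degree at most $Y+1$ in the $4\nu$ real and imaginary parts of the parameters of $f$. They realize at most $Y^C$ sign patterns.

Consider any family in $\mathcal E_\nu$ whose members are bounded by one on a set $\Sigma\subset[0,Y]$. Choose one member for each sign pattern that occurs in the family. This gives at most $Y^C$ representatives, and every member is within $\sqrt2/Y$ of a representative at all points of $\Sigma$.

*Proof of (b).* Translate $\Sigma$ into $[0,Y]$ and take representatives of the family $\|f\|_\Sigma=1$. If $f'$ represents $f$, then

$$
|\langle\xi,f\rangle_\Sigma|\le|\langle\xi,f'\rangle_\Sigma|+3\max_{x\in\Sigma}|\xi(x)|.
$$

The right-hand sides involve at most $Y^C+Y+1$ standard complex Gaussian variables. Each exceeds $a$ in modulus with probability $e^{-a^2}$. A union bound proves (b).

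*Growth estimate.* For $f\in\mathcal E_\nu$ and every integer $m\ge0$,

$$
|f(m)|\le(2m+1)^{\nu-1}\max_{0\le i<\nu}|f(i)|. \tag{14}
$$

This is clear for $\nu=1$. For $\nu>1$, denote the maximum by $A$ and let $f_1(x)=f(x+1)-\zeta_1f(x)$. Then $f_1\in\mathcal E_{\nu-1}$, and $|f_1|\le2A$ on $[0,\nu-2]$. By induction,

$$
|f(m)|\le|f(0)|+\sum_{i<m}|f_1(i)|\le A+2m(2m+1)^{\nu-2}A\le(2m+1)^{\nu-1}A.
$$

*Proof of (a).* Suppose that $\max_{[0,Y]}|f|=1$, attained at $x_0$. By reflection, assume $x_0\le Y/2$. For each integer $1\le h\le Y/(2\nu)$, apply (14) with $m=\nu$ to the function $i\mapsto f(x_0+(\nu-i)h)$. It follows that one of the points $x_0+h,\dots,x_0+\nu h$ satisfies

$$
|f|\ge\kappa\triangleq(2\nu+1)^{1-\nu}.
$$

Each point arises from at most $\nu$ values of $h$. For large $Y$, at least a fraction $1/(4\nu^2)$ of $[0,Y]$ therefore satisfies $|f|\ge\kappa$.

Take representatives of the family $\max_{[0,Y]}|f|=1$. By a union bound, $O(\ln Y)$ independent uniform points contain, with positive probability, such a point for every representative. Fix a set $\mathcal J$ with this property. When $\sqrt2/Y\le\kappa/2$, every $f\in\mathcal E_\nu$ satisfies

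$$
\max_{[0,Y]}|f|\le(2/\kappa)\max_{\mathcal J}|f|.
$$

For $x>Y$, let $h=\lfloor Y/\nu\rfloor$ and write $x=x_1+mh$ with $0\le x_1<h$. The points $x_1,x_1+h,\dots,x_1+(\nu-1)h$ lie in $[0,Y]$, and $m\le2\nu x/Y$. Applying (14) to $i\mapsto f(x_1+ih)$ bounds $|f(x)|$ by $C(1+x/Y)^{\nu-1}\max_{[0,Y]}|f|$. For $x<0$, apply this bound to $f(Y-\cdot)$. This proves (13). ∎

## Appendix C: Proof of Theorem 3

In this appendix, constants depend only on $L$, and $M$ is sufficiently large in terms of $L$.

*Parameters.* Let $Q=\exp(\frac1{16}\sqrt{(\ln M)/L})$, so that $\epsilon=Q^{-4/5}$. By Bertrand's postulate, choose a prime $q$ between $Q/2$ and $Q$. Set $k=\lceil(8L+20)\log_2q\rceil$. Then

$$
2^{-k/4}\le q^{-2L-5},\qquad k\le42L\ln q,\qquad \tau^k\le q^{3k}\le e^{126L\ln^2q}\le\sqrt M. \tag{15}
$$

Choose

$$
m_t=\Big\lfloor\frac{M_t}{(1+1/q)\tau^k}\Big\rfloor,\qquad m_r=\Big\lfloor\frac{M_r}{(1+1/q)(q+2)^k}\Big\rfloor.
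$$

Both are at least $\sqrt M/3\ge q$, so each rounding loses a factor of at most $1+1/q$. By (12),

$$
N=B^km_tm_r\ge e^{-4(k+1)/q}M_tM_r\ge(1-\epsilon)M_tM_r.
$$

Also, $N\le M_tM_r\le M^4$, so $\ln N\le C\ln^2q$. The condition of Lemma 2 therefore holds.

*The array.* Take the sets of Lemmas 1 and 2. Take $\mathcal J$ from Lemma 3(a), with $\nu=2L$ and $Y=\lfloor N/q\rfloor$. For large $M$, we have $|\mathcal J|\le C\ln N\le q$ and $|\mathcal H|\le q^4$, and the chains of Lemma 1(c) have at most $3q$ steps. Define

$$
\mathcal T=\mathcal T_0\cup(\mathcal T'+\mathcal J+\mathcal H),\qquad
\mathcal R=\mathcal R_0\cup(\mathcal R'+\mathcal J-\mathcal H). \tag{16}
$$

By (15), the added elements increase each array by a fraction of at most $4\cdot2^{-k/4}q^5\le1/q$. Hence, $|\mathcal T|\le M_t$ and $|\mathcal R|\le M_r$.

The added elements increase the diameter of each array by at most $3N/q$. Thus, $\mathcal T+\mathcal R$ has diameter at most $N+3B^k+6N/q\le(1+\epsilon)N$. This proves part (a).

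*Cancellation of the direct paths.* For $d\in\mathcal D$, define

$$
\mathcal T_d=\{t\in\mathcal T':t-d\in\mathcal R'\},\qquad\Sigma_d=\mathcal T_d+\mathcal J\subset[-N,2N].
$$

By Lemma 2, $|\mathcal T_d|\ge2^{k/2}/2$.

Consider a step from $d$ to $d'=d+2h\in\mathcal D$, with $h\in\mathcal H\setminus\{0\}$. For $x\in\Sigma_d$, the channels $(x,x-d)$ and $(x+h,x-d-h)$ both belong to the array (16). They have the same sum, $2x-d$, and their differences are $d$ and $d'$. Therefore,

$$
V_{d,d'}(x)\triangleq X(x,x-d)-X(x+h,x-d-h)=\phi_{d,d'}(x)+\xi_{d,d'}(x), \tag{17}
$$

where

$$
\phi_{d,d'}(x)=\sum_{l=1}^Lw_l^{2x-d}\big(g_l(d)-g_l(d')\big). \tag{18}
$$

Formula (18) defines an element of $\mathcal E_L$. For a fixed step, all the channels in (17) are distinct. The noise terms $\xi_{d,d'}(x)$, $x\in\Sigma_d$, are thus independent $\mathcal{CN}(0,2\sigma^2)$ variables.

*The estimator.* For each step, choose $\hat\phi_{d,d'}\in\mathcal E_L$ such that $\|V_{d,d'}-\hat\phi_{d,d'}\|^2_{\Sigma_d}$ is within $\sigma^2$ of its infimum over $\mathcal E_L$. For $\sigma=0$, the infimum is zero and is attained.

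The difference $d_s$ has the parity of $s$. For each $s$, fix a chain

$$
d_s=d^{(0)},\,d^{(1)},\,\dots,\,d^{(\ell)}=d_{s\bmod2},\qquad \ell\le3q,
$$

from Lemma 1(c). All its elements have the parity of $s$. Define

$$
\hat F(s)=X(t_s,r_s)-\sum_{i=0}^{\ell-1}\hat\phi_{d^{(i)},d^{(i+1)}}\Big(\frac{s+d^{(i)}}2\Big). \tag{19}
$$

With $\phi$ in place of $\hat\phi$, the sum in (19) telescopes, by (18), to $\sum_lw_l^s\big(g_l(d_s)-g_l(d_{s\bmod2})\big)$. Let

$$
Z(s)=\sum_lw_l^sg_l(d_{s\bmod2}),\qquad f_{d,d'}=\hat\phi_{d,d'}-\phi_{d,d'}\in\mathcal E_{2L}.
$$

Then $Z$ is a nonrandom element of $\mathcal S$, and

$$
\hat F(s)-F(s)-Z(s)-W(t_s,r_s)=-\sum_{i=0}^{\ell-1}f_{d^{(i)},d^{(i+1)}}\Big(\frac{s+d^{(i)}}2\Big). \tag{20}
$$

*Error bound.* There are at most $N^2$ steps $(d,d')$. Apply Lemma 3(b) to each, with $\nu=2L$ and $Y=3N$. With probability at least $1-1/N$, its conclusion holds for all steps. Independence between different steps is not needed.

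On this event, fix a step and omit its subscripts. The choice of $\hat\phi$ gives $\|\xi-f\|_{\Sigma_d}^2\le\|\xi\|_{\Sigma_d}^2+\sigma^2$. Hence,

$$
\|f\|_{\Sigma_d}^2\le2|\langle\xi,f\rangle_{\Sigma_d}|+\sigma^2\le C\sigma\sqrt{\ln N}\,\|f\|_{\Sigma_d}+\sigma^2,
$$

and therefore $\|f\|_{\Sigma_d}\le C\sigma\sqrt{\ln N}$.

Each point of $\Sigma_d$ has at most $|\mathcal J|$ representations as $t+y$ with $t\in\mathcal T_d$ and $y\in\mathcal J$. Thus,

$$
\sum_{t\in\mathcal T_d}\sum_{y\in\mathcal J}|f(t+y)|^2\le|\mathcal J|\,\|f\|^2_{\Sigma_d}\le C\sigma^2\ln^2N.
$$

It follows that some $t\in\mathcal T_d$ satisfies $\max_{y\in\mathcal J}|f(t+y)|\le C\sigma2^{-k/4}\ln N$.

Apply (13) to $f(t+\cdot)$, with $Y=\lfloor N/q\rfloor$. For $|x|\le2N$ we have $|x-t|\le3N$, so (15) gives

$$
|f(x)|\le Cq^{2L-1}2^{-k/4}\sigma\ln N\le Cq^{-6}\sigma\ln N\le q^{-3}\sigma.
$$

Since $\mathcal D\subset[-2N,2N]$, all the arguments in (20) lie in $[-2N,2N]$. The right-hand side of (20) therefore has modulus at most $3q\cdot q^{-3}\sigma\le\epsilon\sigma$. This proves (10).

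If $\sigma=0$, each $f_{d,d'}$ vanishes on $\Sigma_d$, and hence everywhere by (13). Then $\hat F=F+Z$. ∎

## Appendix D: Proof of Theorem 4

(a) By Theorem 3, $\hat F=F+Z$ is a sum of at most $K+2L$ exponentials, known at $N\ge2(K+2L)$ consecutive points. Prony's method recovers such a sum exactly. The frequencies of $Z$ are surface directions, so they differ from those of $F$.

(b) Restrict the data to the $N$ channels $(t_s,r_s)$, which cannot decrease the CRB. The derivatives of their mean with respect to all $c_l$ and all values of $g_l$ lie in the complex subspace

$$
\mathcal V=\Big\{s\mapsto\sum_{l=1}^Lw_l^s\big(\gamma_l(d_s)+s\gamma'_l(d_s)\big):\ \gamma_l,\gamma'_l\in\mathbb C^{\mathcal D}\Big\}\subset\mathbb C^N.
$$

By Lemma 1(b), $|\mathcal D|\le2^{-k}M_tM_r\le2^{1-k}N$. Hence, $\dim\mathcal V\le4L2^{-k}N$.

Let $\mathbf P$ be the orthogonal projector onto $\mathcal V$. The entries of $\mathbf a(u)$ and $\mathbf b(u)$ have squared moduli equal to $1/N$ and at most $3/N$, respectively. Integration over $u$ removes the off-diagonal terms of $\mathbf P$, so

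$$
\frac1{2\pi}\int_{-\pi}^{\pi}\big(\|\mathbf{Pa}(u)\|^2+\|\mathbf{Pb}(u)\|^2\big)\,du\le\frac{4\operatorname{tr}\mathbf P}N\le16L2^{-k}\le\epsilon^2.
$$

Let $\mathcal U$ be the set on which the integrand exceeds $\epsilon$. By Markov's inequality, its measure is at most $2\pi\epsilon$. It depends only on the array and on $w_1,\dots,w_L$.

Let $\mathbf G$ have columns $\mathbf a(u_p),\mathbf b(u_p)$, $1\le p\le K$. The derivative of the mean along any real direction $\boldsymbol\delta$ in the target parameters has the form $\mathbf v=\mathbf{Gc}$. Since no $u_p$ lies in $\mathcal U$,

$$
\|\mathbf{Pv}\|^2\le\|\mathbf{PG}\|_F^2\|\mathbf c\|^2\le(K\epsilon/\eta)\|\mathbf v\|^2.
$$

The multipath-free Fisher information matrix satisfies $\boldsymbol\delta^T\mathbf J_0\boldsymbol\delta=2\|\mathbf v\|^2/\sigma^2$. Let $\mathbf J$ be the information matrix after elimination of the multipath parameters. Then $\boldsymbol\delta^T\mathbf J\boldsymbol\delta$ equals $2/\sigma^2$ times the squared distance from $\mathbf v$ to the real span of the multipath derivatives. This span lies in $\mathcal V$, so

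$$
\boldsymbol\delta^T\mathbf J\boldsymbol\delta\ge\frac2{\sigma^2}\|\mathbf v-\mathbf{Pv}\|^2\ge(1-K\epsilon/\eta)\,\boldsymbol\delta^T\mathbf J_0\boldsymbol\delta.
$$

The matrix $\mathbf J_0$ is positive definite because $\eta>0$ and the amplitudes are nonzero. Inversion gives (11). ∎
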